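# Nearly Optimal Deterministic Approximation of High-Dimensional Rank One Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A rank one tensor $f(x)=f_1(x_1)\cdots f_d(x_d)$ on $[0,1]^d$ is easy to reconstruct once a point with $f\neq0$ has been found, but finding such a point can be expensive. Assume that $\|f_j\|_\infty\le1$ and $\|f_j^{(r)}\|_\infty\le M$. Bachmayr, Dahmen, DeVore and Grasedyck showed that $N$ point queries give uniform error $O(N^{-r})$, with a constant that is superexponential in $d$. For fixed $r$ and $M$, we determine the best constant attainable by deterministic algorithms up to logarithmic factors in $d$. If $M\le r!$, its exact order is $d^{r+1}$. If $M>r!$, it equals $(d\beta^d)^r$ up to a power of $\log d$, where $\beta>1$ is given by a formula in $r$, $M$ and one univariate extremal constant. We also determine the number of queries needed for every accuracy up to a factor polynomial in $d$. The query points are obtained from a probabilistic existence argument.

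**Key words and phrases:** rank one tensors, query complexity, dispersion, perfect splines

**AMS Subject Classification:** 41A25, 41A63, 65D15

## 1 Introduction

Tensor structure is one of the standard assumptions under which functions of many variables are approximated. A basic test of this assumption is the number of point values needed to recover a single product of univariate functions. This paper studies how that number depends on the dimension.

Fix an integer $r\ge1$ and $M>0$. Let $U$ be the set of $g\in W^r_\infty[0,1]$ with $\|g\|_\infty\le1$ and $\|g^{(r)}\|_\infty\le M$. On $\Omega:=[0,1]^d$ we consider
$$\mathcal F^r(M):=\Big\{f:\ f(x)=\prod_{j=1}^df_j(x_j),\ f_j\in U\Big\}.$$
For $0<\varepsilon<1$, let $n(\varepsilon,d)$ be the least number of point queries with which a deterministic, possibly adaptive, algorithm approximates every $f\in\mathcal F^r(M)$ with uniform error at most $\varepsilon$. Positive constants $c,C$ depend only on $r$ and $M$ unless we say otherwise.

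The main theorem of Bachmayr, Dahmen, DeVore and Grasedyck [1, Theorem 5.1] gives $n(\varepsilon,d)\le C(d,r,M)\varepsilon^{-1/r}$, with a constant that contains the product of the first $d$ primes. Novak and Rudolf [8] proved that $n(\varepsilon,d)\ge2^d$ when $M\ge2^rr!$. Krieg and Rudolf [6] obtained a constant that is exponential in $d$. They also showed that the problem is quasi-polynomially tractable exactly when $M<2^rr!$, and polynomially tractable exactly when $M\le r!$.

The constructions of [6] can be combined with Wengiel's recent dispersion estimate [10, Theorem 1.6]. The factor in front of $\varepsilon^{-1/r}$ then becomes $Cd\ln(2d)\max\{r,M^{1/r}\}^d$ for $M>r!$. For $M\le r!$ it becomes $Cd^2\ln(2d)$, or $Cd^2$ if $r=1$. The lower bounds of [6, 8] identify the tractability classes but do not determine this factor.

To describe our results, let $\kappa^{-r}$ be the largest uniform norm of a function $b\in W^r_\infty(\mathbb R)$ that vanishes outside $[0,1]$ and has $\|b^{(r)}\|_\infty\le r!$. The maximum exists by compactness, and Taylor's formula gives $\kappa\ge2$. For instance, $\kappa=2$ for $r=1$ and $\kappa=2\sqrt2$ for $r=2$. Put
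$$L:=\Big(\frac M{r!}\Big)^{1/r},\qquad \beta:=\begin{cases}1,&L\le1,\\ L,&1<L\le2,\\ 2+(L-2)/\kappa,&L>2.\end{cases}$$
Write $\beta=m+\theta$ with $m:=\lfloor\beta\rfloor$. Set $\beta_s:=m+\theta^s$ for $s\ge1$, and $h:=(\theta/\beta)\ln(1/\theta)$, with $h:=0$ if $\theta=0$.

For $M\le r!$ we find the exact order in both variables. For all $d$ and all $\varepsilon\le\varepsilon_0(r,M)$,
$$c\,d^{1+1/r}\varepsilon^{-1/r}\le n(\varepsilon,d)\le C\,d^{1+1/r}\varepsilon^{-1/r}.\tag{1.1}$$
Thus the cost obtained in [1] when a nonzero of $f$ is known is achievable without that knowledge, and it is optimal.

For $M>r!$, $M\ne2^rr!$, and any $\eta>0$, we prove
$$c_\eta\,d\,\beta^d\varepsilon^{-1/r}\le n(\varepsilon,d)\le C\,d\ln(2d)\,\beta^d\varepsilon^{-1/r}\qquad\text{if }\varepsilon^{1/r}\le e^{-(h+\eta)d}.\tag{1.2}$$
The number $h$ cannot be lowered. For $M=2^rr!$ the same holds with the lower bound divided by a power of $\ln(2d)$. The upper bounds in (1.1) and (1.2) hold for all $\varepsilon\in(0,1)$, so these estimates give the best constant in an error bound of order $N^{-r}$, as stated in the abstract. The base $\beta$ is strictly smaller than $\max\{r,M^{1/r}\}$ unless $r=1$ and $M\le2$.

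For $M>r!$ and all $\varepsilon$ and $d$, we show that
$$c\,d^{-2}\,\Phi\le n(\varepsilon,d)\le C\,d^2\,\Phi,\qquad \Phi:=\inf_{s\ge1}\beta_s^d\,\varepsilon^{-s/r}.\tag{1.3}$$
Finally, let $r\ge2$ and $r!<M<2^rr!$, and fix $\varepsilon$ with $\theta^{k+1}<\varepsilon^{1/r}<\theta^k$ for an integer $k\ge1$. Then $n(\varepsilon,d)$ has exact order $d^{k+1}$.

Our algorithm keeps the two stages of [1]. The gain comes from a sharp description of where a factor can vanish, and from a change of variables fitted to that description. For the lower bound in (1.2), functions with disjoint supports yield $\beta^d$. The additional factor $d$ comes from moving the boundaries of the supports at random.

## 2 Univariate estimates

Let $W$ be the set of $g\in W^r_{\infty,\mathrm{loc}}(\mathbb R)$ with $\|g^{(r)}\|_\infty\le M$. Functions in $U$ extend to $W$ by their Taylor polynomials at $0$ and $1$. If a polynomial $p$ of degree less than $r$ interpolates $g\in W$ at distinct points $t_1,\dots,t_r$, the usual remainder formula gives
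$$|g(t)-p(t)|\le L^r\prod_{i=1}^r|t-t_i|.\tag{2.1}$$
Let $\mathcal I_\ell$ be the linear operator that interpolates at $r$ nodes in each of $\ell$ equal subintervals of $[0,1]$. Then
$$\|g-\mathcal I_\ell g\|_\infty\le(L/\ell)^r,\qquad g\in U.\tag{2.2}$$

Zeros on both sides of a point give more than (2.1). The next lemma belongs to the classical theory of perfect splines and is proved by its zero counting method; compare [2, 5, 7].

**Lemma 2.1** *If $g\in W$ has $r$ distinct zeros in $[a,x)$ and $r$ distinct zeros in $(x,b]$, then $|g(x)|\le(L(b-a)/\kappa)^r$.*

**Proof:** Call $\sigma:\mathbb R\to\{\pm1\}$ a sign pattern if it is a step function with at most $r$ jumps that equals $1$ near $+\infty$. Suppose that $\sigma u^{(r)}>0$ a.e. and that $u$ vanishes on a set $S$ of $2r$ points. We claim that
$$u(y)\prod_{v\in S}(y-v)>0,\qquad y\notin S.\tag{2.3}$$
If not, listing $S\cup\{y\}$ as $y_0>\dots>y_{2r}$ gives $(-1)^iu(y_i)\le0$ for all $i$. Applying the mean value theorem $r-1$ times, we find $z_0>\dots>z_{r+1}$ with $(-1)^iu^{(r-1)}(z_i)\le0$. Hence $\sigma$ takes the value $(-1)^{i+1}$ somewhere in $(z_{i+1},z_i)$ for $i=0,\dots,r$. Since $\sigma=1$ near $+\infty$, this requires $r+1$ jumps, which proves (2.3).

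Next, for any $t_1<\dots<t_{2r}$ there is a function $Q$ vanishing at these points such that $Q^{(r)}/M$ is a sign pattern. Indeed, the $r$ divided differences $Q[t_i,\dots,t_{i+r}]$ are integrals of $Q^{(r)}$ against B-splines. The Hobby–Rice theorem [4] states that any $r$ integrable functions are orthogonal to some $\pm1$-valued step function with at most $r$ jumps. We integrate $M$ times this function $r$ times, subtract the interpolating polynomial at $t_1,\dots,t_r$, and change the sign if necessary.

Now let $g\in W$ vanish on a set $T$ of $2r$ points with $x\notin T$. Let $t\in T$ lie strictly between $x$ and a point $t'\notin T$, and take $Q$ as above for the set $(T\setminus\{t\})\cup\{t'\}$. We claim that $|Q(x)|\ge|g(x)|$. Otherwise there is $\lambda$ with $|\lambda|<1$ such that $u:=Q-\lambda g$ vanishes on $(T\setminus\{t\})\cup\{x\}$. The function $u^{(r)}$ has the sign of $Q^{(r)}$, and $u(t)=Q(t)$. Applying (2.3) at $y=t$ to both $u$ and $Q$ gives $(t-x)(t-t')>0$, which is false.

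In $2r$ such steps we move $r$ zeros into $(a-\eta,a)$ and $r$ zeros into $(b,b+\eta)$ without decreasing the absolute value at $x$. By Rolle's theorem, each derivative of order less than $r$ then has a zero in both intervals. As $\eta\to0$, the Arzelà–Ascoli theorem gives $g_0\in W$ with $|g_0(x)|\ge|g(x)|$ and with $r$-fold zeros at $a$ and $b$. Set $g_0$ equal to zero outside $[a,b]$, rescale, and use the definition of $\kappa$. ■

In what follows, an *interval* in $[0,1]$ is nonempty and relatively open, and a *box* is a product of intervals. Define the *weight* of an interval by
$$w(I):=\begin{cases}1,&I=[0,1],\\ \min\{1,L|I|\},&I\text{ contains exactly one of }0,1,\\ \min\{1,L|I|/\kappa\},&I\text{ contains neither.}\end{cases}$$
The weight of a box is the product of the weights of its sides.

**Lemma 2.2** *(i) For each interval $I$, some $g\in U$ vanishes outside $I$ and has $\|g\|_\infty=w(I)^r$.*

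*(ii) For each nonzero $g\in U$, some interval $I$ with $w(I)^r\ge\|g\|_\infty$ contains at most $2r-2$ zeros of $g$.*

**Proof:** For (i), use in the three cases the constant $1$, a truncated power such as $L^r(b-t)_+^r$, and a rescaled extremal function from the definition of $\kappa$. Divide by the norm if it exceeds $1$.

For (ii), let $|g(x)|=\|g\|_\infty$. If $g$ has fewer than $r$ zeros in $[0,x)$, let the left part of $I$ be $[0,x]$. Otherwise let it be $(a,x]$, where $a<x$ is the supremum of those $t$ for which $[t,x)$ contains at least $r$ zeros. In both cases the left part contains at most $r-1$ zeros. In the second case, $[a-\eta,x)$ contains at least $r$ zeros for every $\eta>0$. Define the right part symmetrically.

The inequality $w(I)^r\ge|g(x)|$ is trivial if $I=[0,1]$. Letting $\eta\to0$, it follows from (2.1) if $I$ contains one of $0,1$, and from Lemma 2.1 if it contains neither. ■

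The last lemma of this section converts weight into length.

**Lemma 2.3** *For each $s\ge1$ there is an increasing homeomorphism $T_s$ of $[0,1]$ such that $|T_s(I)|\ge w(I)^s/\beta_s$ for all intervals $I$.*

**Proof:** If $L\le2$, put $\varphi(t):=\beta t$. If $L>2$, let $\varphi$ be continuous with $\varphi(0)=0$, with slope $L/\kappa$ on $(1/L,1-1/L)$ and slope $L$ elsewhere. In both cases $\varphi(1)=\beta$ and $|\varphi(I)|\ge w(I)$.

Let $\Psi(y):=\lfloor y\rfloor+(y-\lfloor y\rfloor)^s$. Its derivative is $1$-periodic and nondecreasing on $(0,1)$. Hence $\Psi(y+v)-\Psi(y)\ge\Psi(v)=v^s$ for $0\le v\le1$. Since $\Psi(\beta)=\beta_s$, the map $T_s:=\beta_s^{-1}\Psi\circ\varphi$ has the required property. ■

## 3 Low-dispersion point sets

Because of the exceptional zeros in Lemma 2.2, we need about $2rd$ points in every large box. In [6] each point is replaced by a cluster, which costs a factor $d$. We avoid this loss by observing that the construction of Wengiel [10, Theorem 1.6], which selects random cosets in an algebraic lattice, provides many points per box at the same order of cost as one. The method is that of [10]. We prove the version we need, without optimizing constants.

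**Theorem 3.1** *Let $A_d:=2^{12}d\ln(2d)$. For all $d,N\ge1$ there is a set $X_N\subset(0,1)^d$ of at most $N$ points, no two of which agree in any coordinate, such that every box in $\Omega$ of volume at least $A_d/N$ contains at least $2d$ of them.*

**Proof:** Let $D\ge2$ be a power of two with $d\le D\le2d$. The field $K=\mathbb Q(2\cos\frac\pi{2D})$ is totally real of degree $D$. Its real embeddings identify its ring of integers with a lattice $\Lambda\subset\mathbb R^D$. Multiplication is coordinatewise, and $\prod_i|\lambda_i|\ge1$ for $0\ne\lambda\in\Lambda$.

The integers $\omega_0=1$ and $\omega_j=2\cos\frac{j\pi}{2D}$, $0<j<D$, are linearly independent, and their conjugates lie in $[-2,2]$. By Hadamard's inequality, $\Lambda$ has covolume $\Delta\le(2\sqrt D)^D$. Put
$$H:=10D^2,\qquad V:=H^D\Delta,\qquad q:=20D^3,$$
so that $\Delta\le V\le q^D$.

Let $R\subset\mathbb R^D$ be an open axis-parallel box of volume $V$, with side lengths $Ha_i$. Since $\prod a_i=\Delta$, Minkowski's theorem gives $0\ne\alpha\in\Lambda$ with $|\alpha_i|\le a_i$. The centered parallelepiped spanned by the lattice vectors $\alpha\omega_j$ lies in $E:=\prod[-Da_i,Da_i]$. Thus $E$ contains a fundamental domain of $\Lambda$.

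Choose $z\in\Lambda$ such that $z+E$ contains the center of $R$. Let $k_i\ge1$ be the largest integer with $k_i|\alpha_i|<(H/2-D)a_i$. Then
$$R':=z+\prod_i\big[-k_i|\alpha_i|,\,k_i|\alpha_i|\big]\subset R.$$
The translates of the fundamental domain by points of $\Lambda\cap R'$ cover the box with center $z$ and side lengths $(H-4D-2)a_i$. Therefore
$$\#(\Lambda\cap R')\ge(H-4D-2)^D\ge H^D/2.$$
These points are distinct modulo $q\Lambda$, since the coordinates of a difference of two of them have product less than $V\le q^D$ in absolute value. Call their image in $\Lambda/q\Lambda$ a *test set*.

To count the test sets, fix a generator $\alpha^0$ of each principal ideal, and write $\alpha=u\alpha^0$ with a unit $u$. Then
$$\Lambda\cap R'=z+u\Big(\Lambda\cap\prod_i\big[-k_i|\alpha^0_i|,\,k_i|\alpha^0_i|\big]\Big).$$
So the test set is determined by the residues of $z$ and $u$, the ideal $(\alpha)$, and the vector $(k_i)$. The ideal has norm at most $\Delta$, which leaves at most $\Delta^2\zeta_K(2)\le2^D\Delta^2$ choices. Since $\prod k_i\le V$, there are at most $V^2\zeta(2)^D\le2^DV^2$ vectors. Altogether there are at most $4^Dq^{6D}\le q^{7D}$ test sets.

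Let $G:=64D\ln q$. Keep each residue class independently with probability $p:=2G/H^D\le1$. By Chernoff's inequality, a given test set retains fewer than $G/2$ classes with probability at most $e^{-G/8}=q^{-8D}$. By Markov's inequality, more than $2pq^D$ classes are kept with probability at most $1/2$. Hence some periodic subset of $\Lambda$ has density at most $4G/V$ and has at least $G/2\ge2d$ points in every open box of volume $V$.

Dilate this set so that the volume $V$ becomes $4G/N$. Its density is then at most $N$, so some translate has at most $N$ points in $(0,1)^D$. Project these points onto the first $d$ coordinates. Distinct points of $\Lambda$ differ in every coordinate, and $4G\le512d\ln(160d^3)\le A_d$. ■

## 4 Query points and the approximation

The algorithm has integer parameters $N,\ell\ge1$ and a real parameter $s\ge1$. Its second stage is that of [1].

**Query 1:** Evaluate $f$ at the points $(T_s^{-1}(x_1),\dots,T_s^{-1}(x_d))$, $x\in X_N$.

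**Query 2:** If Query 1 found a point $z$ with $f(z)\ne0$, evaluate each of the functions
$$g_j(t):=f(z_1,\dots,z_{j-1},t,z_{j+1},\dots,z_d),\qquad j=1,\dots,d,$$
at the nodes of $\mathcal I_\ell$.

At most $N+rd\ell$ values are used. The output $\tilde f$ is defined as follows.

**Case 1:** If all values in Query 1 are zero, then $\tilde f:=0$.

**Case 2:** Otherwise, $\tilde f(x):=f(z)^{1-d}\prod_{j=1}^d(\mathcal I_\ell g_j)(x_j)$.

For $s=1$ and $M\le2^rr!$, the map $T_s$ is the identity, so the queries do not depend on $M$. Unlike the Halton points in [1], the sets $X_N$ are neither explicit nor nested. Once chosen, $X_N$ serves for all $f$.

## 5 Error of approximation

**Theorem 5.1** *Let $f\in\mathcal F^r(M)$. In Case 1,*
$$\|f-\tilde f\|_\infty\le\big(rA_d\,\beta_s^d/N\big)^{r/s}.\tag{5.1}$$
*In Case 2, provided that $d(L/\ell)^r\le1$,*
$$\|f-\tilde f\|_\infty\le2d(L/\ell)^r.\tag{5.2}$$
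*Consequently, for all $d\ge1$, $s\ge1$ and $0<\varepsilon<1$,*
$$n(\varepsilon,d)\le\big\lceil rA_d\,\beta_s^d\,\varepsilon^{-s/r}\big\rceil+rd\big\lceil L(2d/\varepsilon)^{1/r}\big\rceil.\tag{5.3}$$

The bound (5.3) follows from the first two by taking the two rounded numbers as $N$ and $\ell$. With $s=1$ it gives the upper bounds in (1.1) and (1.2). Optimizing over $s$ and using $\Phi\ge\varepsilon^{-1/r}$ gives the upper bound in (1.3).

### 5.1 Proof of Theorem 5.1 in Case 1

Assume $f\ne0$. Choose $I_j$ for $f_j$ by Lemma 2.2(ii), and let $B:=\prod I_j$. By Lemma 2.3, the box $\prod T_s(I_j)$ has volume at least $\|f\|_\infty^{s/r}\beta_s^{-d}$.

If (5.1) fails, this volume exceeds $rA_d/N$. Cutting the box into $r$ equal parts and applying Theorem 3.1, we find at least $2rd$ query points in $B$. We now count as in [6, Lemma 6]. The $j$-th coordinates of these points are distinct, so the factor $f_j$ vanishes at no more than $2r-2$ of them. Thus $f$ is nonzero at one of the points, contrary to Case 1. ■

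### 5.2 Proof of Theorem 5.1 in Case 2

We have $g_j=f(z)f_j/f_j(z_j)$, so $\tilde f(x)=\prod_j(\mathcal I_\ell f_j)(x_j)$ by linearity. Expanding the product and using (2.2) gives
$$\|f-\tilde f\|_\infty\le\big(1+(L/\ell)^r\big)^d-1\le2d(L/\ell)^r.\qquad■$$

## 6 Optimality of the algorithm

Put $\lambda_d:=1$ if $L\ne2$, and $\lambda_d:=(\ln(2d))^{5+\log_2\kappa}$ if $L=2$.

**Theorem 6.1** *The following bounds hold for all $d\ge1$.*

*(i) For every $M>0$ there is $\varepsilon_0(r,M)>0$ such that $n(\varepsilon,d)\ge c\,d^{1+1/r}\varepsilon^{-1/r}$ for $\varepsilon\le\varepsilon_0$.*

*(ii) If $M>r!$, $\eta>0$ and $\varepsilon^{1/r}\le e^{-(h+\eta)d}$, then*
$$n(\varepsilon,d)\ge c_\eta\,\lambda_d^{-1}\,d\,\beta^d\,\varepsilon^{-1/r},$$
*where $c_\eta>0$ depends only on $r,M,\eta$.*

*(iii) If $M>r!$, then $n(\varepsilon,d)\ge\Phi/(8\kappa d^2)$ for all $0<\varepsilon<1$.*

### 6.1 Proof of part (i)

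Fix a smooth $\psi\ge0$ with support in $(0,1)$ and maximum $1$. Let $\varepsilon\le1/12$ and $\tau:=12\varepsilon/d$. For $a\in[-1,1]^{d\times\ell}$ put
$$f_a(x):=\prod_{i=1}^d\exp\Big(-\tau+\tau\sum_{j=0}^{\ell-1}a_{ij}\psi(\ell x_i-j)\Big).$$
Each factor is bounded by $1$, and its $r$-th derivative is bounded by $C_r\tau\ell^r$. Take $\ell:=\lfloor(M/(C_r\tau))^{1/r}\rfloor$, which is positive if $\varepsilon\le M/(12C_r)$. Then $f_a\in\mathcal F^r(M)$.

Suppose an algorithm makes at most $d\ell/2$ queries on the constant function obtained for $a=0$. Agreement of $f_a$ with this constant at the query points is a system of at most $d\ell/2$ homogeneous linear equations in $a$. An extreme point $a$ of its solution set in the cube has at least $d\ell/2$ entries equal to $\pm1$. After replacing $a$ by $-a$ if necessary, some number $k\ge d/4$ of its rows contain an entry $1$.

For these rows choose $x_i$ at a maximum of the corresponding bump, and put $x_i=0$ otherwise. Then
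$$f_a(x)-f_{-a}(x)=2e^{-\tau d}\sinh(\tau k)\ge6\varepsilon/e>2\varepsilon.$$
The algorithm cannot distinguish $f_a$ from $f_{-a}$. Hence $n(\varepsilon,d)>d\ell/2\ge c\,d^{1+1/r}\varepsilon^{-1/r}$. ■

### 6.2 Proof of part (ii)

From now on $L>1$ and $\delta:=\varepsilon^{1/r}$. Call a finite set *$\delta$-piercing* if it meets every box of weight greater than $\delta$. If an algorithm has error at most $\varepsilon$, the points it queries for the zero function form such a set. Otherwise Lemma 2.2(i) would give functions $\pm f$ of norm greater than $\varepsilon$ that it cannot distinguish.

If an interval $I$ is cut into $\ell$ equal open parts, each part has weight at least $w(I)/(\kappa\ell)$. So every $\delta$-piercing set $X$ satisfies
$$\#(X\cap B)\ge\max\Big\{1,\Big\lceil\frac{w(B)}{\kappa\delta}\Big\rceil-1\Big\}\ge\frac{w(B)}{2\kappa\delta}\qquad\text{if }w(B)>\delta.\tag{6.1}$$

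We strengthen this by discounting points close to the boundary. For a box $B=\prod_{j=1}^kI_j$ with no side equal to $[0,1]$, define
$$\rho(t,I):=\frac{\operatorname{dist}(t,[0,1]\setminus I)}{|I|},\qquad\rho(y,B):=\min_j\rho(y_j,I_j).$$
Thus $0\le\rho\le1$, and $\rho(y,B)=0$ for $y\notin B$. The next lemma adapts the idea of Bukh and Chao [3] of removing each point by moving the nearest face.

**Lemma 6.2** *Let $X\subset[0,1]^{k+1}$ be $\delta$-piercing, and let $x'$ denote the first $k$ coordinates of $x$. If $B\subset[0,1]^k$ is as above and $w(B)\ge3\kappa\delta$, then*
$$\sum_{x\in X}\rho(x',B)\ge\frac{w(B)}{12\kappa\delta}.$$

**Proof:** Cut the last coordinate into $\lfloor w(B)/(3\kappa\delta)\rfloor\ge w(B)/(6\kappa\delta)$ equal open intervals $J$. Each box $B\times J$ has weight at least $3\delta$. It suffices to show that the points in each such box contribute more than $1/2$ to the sum.

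Suppose they do not. For each of these points $x$, choose $j$ attaining the minimum in $\rho(x',B)$. Delete from $I_j$ the segment from $x_j$ to a nearest point of $[0,1]\setminus I_j$, including $x_j$. The relative losses of the side lengths sum to at most $1/2$, and no side loses an endpoint $0$ or $1$. The remaining box misses $X$ and has weight at least $3\delta/2$, a contradiction. ■

**Lemma 6.3** *There are $C_0,d_0\ge1$, depending only on $r$ and $M$, such that for $d\ge d_0$ and $\delta\le e^{-C_0d}$ every $\delta$-piercing set $X\subset[0,1]^d$ has at least $c\,\lambda_d^{-1}d\beta^d/\delta$ points.*

**Proof for $L\ne2$:** We construct a random partition of $[0,1]$, up to its cut points, into at most $J=J(r,M)$ intervals whose weights sum to $\beta$. Let $I(t)$ be the interval containing $t$. We also specify an interval $Z$ and a function $\chi$ on intervals with values in $[0,1]$. At cut points we read $\chi(I(t))$ and $\rho(t,I(t))$ as zero. With $\mu:=\beta^{-1}\mathbb E\sum_Iw(I)\chi(I)$, there will be constants $c_0,\gamma>0$ such that

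(a) $\mathbb P\{\rho(t,I(t))\le u\}\ge c_0u$ for $t\in Z$ and $0\le u\le1$;

(b) $\mathbb E\chi(I(t))\le\mu-3\gamma$ for $t\notin Z$.

If $1<L<2$, let $Z:=(\theta/L,1/L)$, make one cut uniformly in $Z$, and take $\chi:=w$. Both pieces have length at least $\theta/L$, which gives (a) with $c_0=\theta/L$. The two weights sum to $L$, and each is distributed as a uniform variable $Y$ on $(\theta,1)$. For $t\notin Z$ we have $\mathbb E\chi(I(t))=\mathbb EY$, whereas $\mu=\mathbb EY^2/\mathbb EY>\mathbb EY$. This gives (b).

If $L>2$, let $Z:=(1/L,1-1/L)$ and $g:=\min\{\kappa/L,|Z|/2\}$. Cut at the ends of $Z$, and cut $Z$ along a uniformly shifted grid of spacing $g$. The weights sum to $2+L|Z|/\kappa=\beta$. Let $\chi(I)=1$ if $I\subset Z$ and $\chi(I)=0$ otherwise. Then (b) holds because $\mu=(\beta-2)/\beta>0$. For (a), assume $t\le1/2$ by symmetry. The distance $v$ from $t$ to the preceding grid point is uniform on $(0,g)$, and $I(t)=(t-v',t+g-v)$ with $v'\le v$. Hence $\rho(t,I(t))\le v'/(v'+g-v)\le v/g$, so (a) holds with $c_0=1$.

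Now partition $k:=d-1$ coordinates independently. Call a cell $B=\prod I_j$ of the product partition *good* if
$$w(B)\ge\tfrac14J^{-k}\qquad\text{and}\qquad\sum_j\chi(I_j)\ge(\mu-\gamma)k.$$
The cells violating the first condition have total weight at most $1/4$. If we draw the partition and then select a cell with probability $w(B)/\beta^k$, the variables $\chi(I_j)$ are independent with mean $\mu$. By Hoeffding's inequality, the second condition fails with probability at most $e^{-2\gamma^2k}$. Thus, for large $k$,
$$\mathbb E\sum_{B\text{ good}}w(B)\ge\beta^k/2.\tag{6.2}$$

On the other hand, every fixed $y\in[0,1]^k$ satisfies
$$\mathbb E\sum_{B\text{ good}}\rho(y,B)\le C/k.\tag{6.3}$$
Indeed, only the cell containing $y$ contributes. If at least $\gamma k$ coordinates of $y$ lie in $Z$, then (a) bounds the expectation by $\int_0^1(1-c_0u)^{\gamma k}\,du\le1/(c_0\gamma k)$. Otherwise (b) gives $\mathbb E\sum_j\chi(I_j(y_j))\le(\mu-2\gamma)k$. The cell containing $y$ is then good with probability at most $e^{-2\gamma^2k}$.

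For $\delta\le J^{-k}/(12\kappa)$, sum Lemma 6.2 over the good cells and take expectations. By (6.2) and (6.3), we obtain $(C/k)\,\#X\ge\beta^k/(24\kappa\delta)$, as required.

**Proof for $L=2$:** Here the cut at $1/2$ cannot be moved without losing weight. We use instead the multiscale test boxes of Wengiel [10, §3], which extend those of Trödler, Volec and Vybíral [9].

Let $k:=d-1$ be large, $b:=\lfloor k/\log_2k\rfloor$, and $y_i:=2^{2^{i-1}}$, so that $\prod_{l<i}y_l=y_i/2$. Let $\nu$ be the largest index with $y_\nu\le b/2$. Then $\nu\le1+\log_2\log_2k$. Put $v_i:=y_i/b$ and $v:=\prod_{i\le\nu}v_i$, and fix $\nu$ disjoint groups of $b$ coordinates.

Consider the orthant $(1/2,1]^k$ in the coordinates $u=2t-1$. The intervals $(0,v_i)$ and $(v_i,1]$ have weights $v_i/\kappa$ and $1-v_i$. Form a random box $B$ as follows. In group $i$, one uniformly chosen coordinate gets the side $(0,v_i)$. Each other coordinate of that group independently gets $(v_i,1]$ with probability $1/y_i$. All remaining sides are $(0,1]$.

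If $N_i$ counts the sides $(v_i,1]$, then $\mathbb E\sum v_iN_i\le\nu$. Since $1-v_i\ge4^{-v_i}$, Markov's inequality gives
$$\mathbb P\{w(B)\ge(16\kappa)^{-\nu}v\}\ge1/2.\tag{6.4}$$

Fix a point $u$ of the orthant, and let $q_i$ count its coordinates in group $i$ that lie in $(0,v_i)$. The probability that $u$ lies in all sides of group $i$ is at most
$$v_i\cdot\frac{q_i}{y_i}\Big(1-\frac1{y_i}\Big)^{q_i-1}.$$
This is always at most $v_i$, and it is at most $v_i/y_i$ when $q_i\le1$.

If $q_i\ge2$ and $u\in B$, one of these $q_i$ coordinates has the side $(0,1]$, so $\rho(u,B)\le v_i$. Taking the first $i$ with $q_i\ge2$ gives $\mathbb E\rho(u,B)\le v(2/y_i)v_i=2v/b$. If there is no such $i$, then $\mathbb E\rho(u,B)\le2v/y_{\nu+1}\le4v/b$.

For $\delta\le e^{-C_0d}$ with $C_0$ large, we have $(16\kappa)^{-\nu}v\ge3\kappa\delta$. Lemma 6.2 and (6.4) now show that at least $b(16\kappa)^{-\nu}/(96\kappa\delta)$ points of $X$ lie over this orthant. By reflection, the same holds for each of the $2^k$ disjoint orthants. Finally, $(16\kappa)^\nu\le16\kappa(\log_2k)^{4+\log_2\kappa}$. ■

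It remains to enlarge the range of $\delta$. There are disjoint intervals in $[0,1]$ of which $m$ have weight $1$ and, if $\theta>0$, one has weight $\theta$. For $L<2$, cut at $1/L$. For $L\ge2$, take two end intervals of length $1/L$, then $m-2$ intervals of length $\kappa/L$, and the remainder. Call products of these intervals *standard cells*.

We may assume $\eta\le1$. Let $X$ be $\delta$-piercing with $\delta\le e^{-(h+\eta)d}$, and put $k:=\lfloor\eta d/(2C_0)\rfloor$. Select a standard cell $B\subset[0,1]^{d-k}$ with probability $w(B)/\beta^{d-k}$. Then $\ln(1/w(B))$ is a sum of $d-k$ independent bounded variables with mean $h$. For large $d$, the cells with $w(B)\ge e^{-(h+\eta/2)d}$ therefore have total weight at least $\beta^{d-k}/2$.

The points of $X$ over such a cell project to a $(\delta/w(B))$-piercing set in the last $k$ coordinates, and $\delta/w(B)\le e^{-C_0k}$. Applying Lemma 6.3 and summing over the cells gives
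$$\#X\ge\frac{c\,k\beta^k}{\lambda_k\delta}\cdot\frac{\beta^{d-k}}2.$$
This proves (ii) for large $d$. The finitely many remaining dimensions follow from (6.1) with $B=\Omega$. ■

### 6.3 Proof of part (iii)

If $\theta=0$, summing (6.1) over the standard cells gives $n(\varepsilon,d)\ge m^d/(2\kappa\delta)$, which suffices.

Let $\theta>0$. Write $\delta=\theta^y$ and $p_s:=\theta^s/\beta_s\le1/2$. Take $s=1$ if $y\ge dp_1$. Otherwise choose $s>1$ with $dp_s=y$. Put $j:=\lceil dp_s\rceil-1<y$. There are $N_j:=\binom djm^{d-j}$ standard cells of weight $\theta^j>\delta$.

The number $b_j:=N_j\theta^{sj}\beta_s^{-d}$ is the probability of $j$ under the binomial law with parameters $d$ and $p_s$. This law has a mode in $\{j,j+1\}$, and $b_{j+1}/b_j\le1/(1-p_s)\le2$. Hence $b_j\ge1/(2d+2)\ge1/(4d)$.

If $s=1$, then (6.1) gives $n(\varepsilon,d)\ge N_j\theta^j/(2\kappa\delta)\ge\beta^d/(8\kappa d\delta)$. If $s>1$, put $u:=y-j\in(0,1]$. Then $\theta^s\ge p_s\ge u/d$, and so $\theta^{su}\ge(u/d)^u\ge1/(2d)$. Therefore
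$$n(\varepsilon,d)\ge N_j\ge\frac{\beta_s^d\,\delta^{-s}\,\theta^{su}}{4d}\ge\frac{\Phi}{8d^2}.\qquad■$$

### 6.4 Fixed accuracy

In the intermediate range of $M$, a different first stage closes the polynomial gap in (1.3) for fixed $\varepsilon$.

**Theorem 6.4** *Let $r\ge2$, $r!<M<2^rr!$, and $\theta^{k+1}<\varepsilon^{1/r}<\theta^k$ for an integer $k\ge1$. Then $c\,d^{k+1}\le n(\varepsilon,d)\le C\,d^{k+1}$, with constants depending on $r,M,\varepsilon$.*

**Proof:** We may assume that $d$ is large. For the lower bound we combine two constructions from [6, §3]. In the first $\lceil d/2\rceil$ coordinates there are $\binom{\lceil d/2\rceil}k$ standard cells of weight $\theta^k>\delta$. Suppose at most $\lfloor d/2\rfloor$ of the queries for the zero function lie over one of them. Assign to each such query its own remaining coordinate, and an affine factor of norm $1$ that vanishes there. These factors belong to $U$ since $r\ge2$. With Lemma 2.2(i) we obtain a function of norm greater than $\varepsilon$ that vanishes at all queries. Hence each cell requires at least $d/2$ queries.

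For the upper bound, define $\gamma>0$ by $\delta^{1/(k+1)}=\theta+3\gamma$. Put $a:=(\theta+\gamma)/L$ and $Z:=(a,1-a)$. For each set $S$ of $k$ indices, let $R_S$ be the box with sides $[0,1]$ on $S$ and $Z$ elsewhere. Such boxes are also used in [6, 8].

Let $w(B)>\delta$, and let $S$ index the $k$ lightest sides of $B$. These sides have length at least $\delta/L$. Every other side has weight greater than $\theta+3\gamma$. Since $\kappa\ge2$, it meets $Z$ in length at least $\gamma/L$. Moreover, all but at most $\ln\delta/\ln(1-\gamma)$ sides have weight at least $1-\gamma$. Such sides have length at least $1-a$ and so contain $Z$.

Thus $B\cap R_S$ differs from $R_S$ in a bounded number of sides, each of relative length bounded below. It therefore contains one of $d^{O(1)}$ fixed grid boxes, each of relative volume at least $c$ in $R_S$. By Chernoff's inequality, some choice of $Cd$ points in $R_S$, with distinct coordinates, puts at least $2rd$ points in each grid box.

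Use the union of these sets over all $S$ in Query 1. By the count in §5.1, it contains a nonzero of every $f\in\mathcal F^r(M)$ with $\|f\|_\infty>\varepsilon$. The total cost is at most $Cd\binom dk+Cd^{1+1/r}\le Cd^{k+1}$. ■

We close with two comments on (1.2). First, the derivative of $\ln\beta_s$ at $s=1$ is $-h$. If $\varepsilon^{1/r}=e^{-(h-\eta)d}$ with $0<\eta<h$, then (5.3) with $s$ slightly above $1$ is exponentially smaller than $\beta^d\varepsilon^{-1/r}$. So $h$ cannot be lowered.

Second, we do not close the logarithmic gap, which is tied to an open problem on dispersion. The least number of points meeting all boxes of volume greater than $v$ in $[0,1]^k$ is asymptotic to $\xi_k/v$ as $v\to0$, for a constant $\xi_k$. It is known that $ck\le\xi_k\le Ck\ln(2k)$, but not whether $\xi_k=O(k)$; see [3, 10]. Let $L>2$ and $k:=\lfloor(\beta-2)d/(2\beta)\rfloor$. For large $d$, the standard cells with at least $k$ sides avoiding $0$ and $1$ carry at least half of the total weight. Within those sides, weight is proportional to length. Hence
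$$\liminf_{\varepsilon\to0}\ \varepsilon^{1/r}n(\varepsilon,d)\ge\xi_k\beta^d/2.$$
Removing the logarithm from the upper bound in (1.2) for any $M>2^rr!$ would therefore prove $\xi_k=O(k)$.

## References

[1] M. Bachmayr, W. Dahmen, R. DeVore and L. Grasedyck, *Approximation of high-dimensional rank one tensors*, Constr. Approx. **39** (2014), 385–395.

[2] C. de Boor, *A remark concerning perfect splines*, Bull. Amer. Math. Soc. **80** (1974), 724–727.

[3] B. Bukh and T.-W. Chao, *Empty axis-parallel boxes*, Int. Math. Res. Not. (2022), 13811–13828.

[4] C. R. Hobby and J. R. Rice, *A moment problem in $L_1$ approximation*, Proc. Amer. Math. Soc. **16** (1965), 665–670.

[5] S. Karlin, *Some variational problems on certain Sobolev spaces and perfect splines*, Bull. Amer. Math. Soc. **79** (1973), 124–128.

[6] D. Krieg and D. Rudolf, *Recovery algorithms for high-dimensional rank one tensors*, J. Approx. Theory **237** (2019), 17–29.

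[7] C. A. Micchelli, T. J. Rivlin and S. Winograd, *The optimal recovery of smooth functions*, Numer. Math. **26** (1976), 191–200.

[8] E. Novak and D. Rudolf, *Tractability of the approximation of high-dimensional rank one tensors*, Constr. Approx. **43** (2016), 1–13.

[9] M. Trödler, J. Volec and J. Vybíral, *A tight lower bound on the minimal dispersion*, European J. Combin. **120** (2024), 103945.

[10] N. Wengiel, *A phase diagram for inverse dispersion*, arXiv:2612.14836 (2026).
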